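# Optimality of the trace score and of the random-to-random neighborhood for learning directed acyclic graphs when error variances may decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Kim showed that the true directed acyclic graph (DAG) of a Gaussian linear structural equation model is the minimum-trace DAG when the error variances are weakly increasing, and they proposed hill climbing with the random-to-random (R2R) neighborhood. Their guarantees also hold for many other scores and neighborhoods. We ask whether anything singles out the trace and R2R, and show that both are extremal once the error variances may decrease. The true DAG is the unique minimum-trace DAG for all error variances if and only if every nonzero total effect has magnitude at least one. If every ancestor has a total effect of magnitude at least $t$ on each descendant, it suffices that the descendant's error variance exceed $1-t^2$ times the ancestor's. No score covered by the majorization argument of Chang and Kim tolerates more, and such a score has a dimension-free tolerance if and only if it grows at least as fast as the trace. On the first class of models, a neighborhood is free of strict local optima if and only if it contains the R2R neighborhood.

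*Keywords:* Causal discovery; Directed acyclic graph; Exact neighborhood; Hill climbing algorithm; Least squares; Total effect.

## 1 Introduction

We study when a directed acyclic graph (DAG) on $p$ variables can be learned by least squares. In a Gaussian linear structural equation model, every ordering of the variables fits the distribution exactly, so some further principle must choose among them. The minimum-trace DAG of Aragam et al. (2019) takes the ordering whose residual variances have the smallest sum. It is also the population target of the least squares loss used in continuous structure learning (Zheng et al., 2018).

Equal error variances make the true DAG identifiable (Peters and Bühlmann, 2014), and it then minimizes the trace (Loh and Bühlmann, 2014). We know of two general extensions of the latter fact. Loh and Bühlmann (2014, Theorem 9) allow any ratio of largest to smallest error variance below $1+\xi/p$, where $\xi$ is a score gap between the true DAG and its best competitor. For bounded $\xi$, this allowance vanishes as $p$ grows. Chang and Kim (2025), settling a conjecture of Chang et al. (2024), allow arbitrary increases along the causal ordering but no decrease. A separate line of work recovers the ordering by removing one source or leaf at a time, under conditions that may involve the edge weights (Ghoshal and Honorio, 2018; Chen et al., 2019; Park, 2020; Park and Kim, 2020). It does not address the minimizer of the trace.

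The proof of Chang and Kim leaves the role of the trace unexplained. They show that the log residual variances of any ordering majorize those of the true ordering, and then apply Karamata's inequality to the exponential function. Every strictly convex function would give the same conclusion. Is there a reason to prefer the trace?

We find one by letting the error variances decrease. We characterize the edge weights for which the trace needs no assumption on the variances, and we give a sharp bound, free of $p$, on how far the variances may fall for other weights. The theorem of Chang and Kim is the case in which no information on the weights is used. We then compare all the scores that their argument covers. Among the sums of $q$th powers of the residual variances, those with $q\ge1$ have the largest possible tolerance in every dimension, while for $q<1$ the tolerance tends to zero, however strong the causal effects are. The trace lies exactly at the transition.

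The same question arises for computation. Chang and Kim give a condition under which hill climbing with the random-to-random (R2R) neighborhood has no strict local optima, and their simulations lead them to suggest that any search neighborhood should contain R2R. The neighborhood has since been used in other models (Chang and Taskin, 2026; Taskin et al., 2026). Their condition, however, also excludes strict local optima for adjacent transpositions, so it cannot separate the neighborhoods they compare.

We prove their suggestion as an exact statement on the models for which the trace needs no variance assumption: R2R is the unique minimal neighborhood without strict local optima. When paths do not cancel, we also weaken their condition and exclude weak local optima, so that hill climbing reaches the true DAG from every start. All results concern the population covariance matrix.

## 2 Model identifiability when the error variances may decrease

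### 2.1 Preliminary

Let $G^*$ be a DAG on $[p]=\{1,\dots,p\}$ with $p\ge2$. Write $\mathrm{PA}_j$ and $\mathrm{DES}_j$ for the parents and the descendants of $j$, where $j\notin\mathrm{DES}_j$. The model is

$$X_j=\sum_{i\in \mathrm{PA}_j}B^*_{ij}X_i+\epsilon_j,\qquad \epsilon_j\sim \mathrm N(0,\omega_j)\ \text{independently}, \tag{1}$$

where $\omega_j>0$, and $B^*_{ij}\neq0$ exactly when $i\to j\in G^*$. Let $\Sigma^*$ be the covariance matrix of $X$, and let $A=(I-B^*)^{-1}$, so that

$$X_j=\sum_{i=1}^pA_{ij}\epsilon_i .$$

The *total effect* $A_{ij}$ is the sum, over directed paths from $i$ to $j$, of the product of the edge weights, and $A_{ii}=1$. Define

$$t_i=\min\{|A_{ij}|:j\in\mathrm{DES}_i\},$$

with $t_i=\infty$ if $i$ has no descendants. Thus $t_i=0$ only if the paths from $i$ to some descendant cancel.

Let $\mathbb S^p$ be the set of orderings $\sigma=(\sigma(1),\dots,\sigma(p))$. Let $[\sigma^*]$ be the set of causal orderings of $G^*$, with $\sigma^*$ any one of them. Write $\mathrm{PRED}_j(\sigma)$ for the nodes before $j$ in $\sigma$, and put

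$$\omega_j^\sigma=\mathrm{Var}(X_j\mid X_{\mathrm{PRED}_j(\sigma)}),\qquad \mathrm{tr}(\Omega_\sigma)=\sum_{j=1}^p\omega_j^\sigma .$$

For every $\sigma$ we have $\prod_j\omega_j^\sigma=\det\Sigma^*=\prod_j\omega_j$. Regressing each variable on its predecessors gives a DAG $G^*_\sigma$, which equals $G^*$ if and only if $\sigma\in[\sigma^*]$. In that case $\omega_j^\sigma=\omega_j$ for all $j$. A minimum-trace DAG is $G^*_\sigma$ for a minimizer $\sigma$ of $\mathrm{tr}(\Omega_\sigma)$.

**Definition 1** (Admissible score)**.** A function $\phi:(0,\infty)\to\mathbb R$ is *admissible* if $u\mapsto\phi(e^u)$ is strictly convex. Its score is $S_\phi(\sigma)=\sum_j\phi(\omega_j^\sigma)$. We say that $\phi$ *identifies* the model if the set of minimizers of $S_\phi$ is $[\sigma^*]$.

These are the functions to which the majorization argument applies. They include $x^q$ for every $q\ne0$. The trace corresponds to $\phi(x)=x$, and it identifies the model exactly when $G^*$ is the unique minimum-trace DAG.

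### 2.2 The minimum-trace condition without increasing error variances

We first determine when the variance assumption can be dropped altogether.

**Definition 2** (Non-attenuating weights)**.** The matrix $B^*$, or the model, is *non-attenuating* if for all $i,j$ either $A_{ij}=0$ or $|A_{ij}|\ge1$.

**Theorem 1.** *Fix $B^*$ in the model (1). Then $G^*$ is the unique minimum-trace DAG for every choice of positive error variances if and only if $B^*$ is non-attenuating.*

*Proof.* See Section A.2. ∎

The condition holds on any DAG if the weights are integers, or if they are all at least one. It also holds if the weights have magnitude at least one and any two nodes are joined by at most one directed path. Faithfulness is not required. For other weights, the total effects control how far the variances may fall.

**Theorem 2.** *Consider the model (1). Suppose that for every $i$ and every $j\in\mathrm{DES}_i$,*

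$$\omega_j\ge\omega_i\qquad\text{or}\qquad \omega_j>(1-t_i^2)\,\omega_i . \tag{2}$$

*Then $\phi(x)=x^q$ identifies the model for every $q\ge1$. In particular, $G^*$ is the unique minimum-trace DAG.*

*Proof.* See Section A.3. ∎

The first alternative in (2) contains Theorem 1 of Chang and Kim (2025). The factor in the second cannot be lowered, by Theorem 3(a) below. The proof rests on two facts. Each error contributes its full variance, times a squared total effect, to the residual of the first variable that involves it. Also, for fixed weights, the trace of each ordering is a concave function of the error variances.

**Remark 1** (On existing identifiability results)**.** For two variables, the threshold in (2) is known (Park and Kim, 2020; Reisach et al., 2021; Xue et al., 2023). Models satisfying (2) also satisfy the conditional variance condition of Park and Kim (2020), so the new content of Theorem 2 concerns the minimizer of the score. That conclusion does not follow from their condition, nor from imposing the two-variable threshold on each pair. Conversely, Theorem 1 covers models on which both source removal and leaf removal fail. Section 4.1 gives examples.

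### 2.3 Comparison of scores

For $t>0$, define the *tolerance* $\theta_p(\phi,t)$ as the supremum of those $\theta\geq0$ for which $\phi$ identifies every $p$-node model with

$$\min_i t_i\ge t\qquad\text{and}\qquad \omega_1,\dots,\omega_p\in[1,1+\theta].$$

Put $\bar\theta(t)=t^2/(1-t^2)$ for $t<1$, and $\bar\theta(t)=\infty$ for $t\ge1$.

**Theorem 3.** *Let $\phi$ be admissible and let $t>0$.*

*(a) For every $p\ge2$ we have $\theta_p(\phi,t)\le\bar\theta(t)$, with equality if $\phi(x)=x^q$ and $q\ge1$.*

*(b) We have $\inf_p\theta_p(\phi,t)>0$ if and only if $\liminf_{x\to\infty}\phi(x)/x>0$.*

*(c) For $\phi(x)=x^q$, as $p\to\infty$ and up to constants depending on $q$ and $t$,*

$$\theta_p(\phi,t)\asymp p^{-(1-q)/2}\quad(0<q<1),\qquad\quad \theta_p(\phi,t)\asymp\Big(\frac{\log p}{p}\Big)^{1/2}\quad(q<0).$$

*Proof.* See Section A.4. ∎

For example, let all edge weights be at least one. The sum of residual variances then finds the true DAG whatever the error variances are. The sum of residual standard deviations can fail when the error variances agree to within a factor $1+O(p^{-1/4})$. The reason is that a wrong ordering can collect many errors in one large residual and even out the remaining residuals. A sublinear score charges too little for the large one.

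A lower bound on the edge weights cannot replace the lower bound on the total effects. The next result gives the exact order of the tolerance of the trace in that case.

**Proposition 1.** *Let $0<\beta<1$, and consider models whose edge weights have magnitude at least $\beta$ and whose error variances lie in $[1,1+\theta]$. If each node has at most $d$ ancestors and*

$$d\,\theta^2<2\{\beta^2-\log(1+\beta^2)\},$$

*then $G^*$ is the unique minimum-trace DAG. Conversely, for all large $p$ there is such a model with $\theta=O(p^{-1/2})$ in which $G^*$ is not a minimum-trace DAG.*

*Proof.* See Section A.5. ∎

Since $d<p$, the worst-case tolerance is of order $p^{-1/2}$. The bound of Loh and Bühlmann (2014) gives order $p^{-1}$ when their gap $\xi$ is bounded.

## 3 Hill climbing neighborhoods on the permutation space

A *neighborhood* $\mathcal N$ assigns to each ordering $\sigma$ a set $\mathcal N(\sigma)\subseteq\mathbb S^p\setminus\{\sigma\}$ that does not depend on the model. Hill climbing repeatedly moves to a neighbor of smallest trace, and stops when that move would not lower the trace. An ordering $\sigma\notin[\sigma^*]$ is a *weak local optimum* if $\mathrm{tr}(\Omega_\sigma)\le\mathrm{tr}(\Omega_\pi)$ for all $\pi\in\mathcal N(\sigma)$. It is a *strict local optimum* if all these inequalities are strict.

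For $a<b$, the operator

$$\mathrm{R2R}(\sigma,a,b)=(\sigma(1),\dots,\sigma(a-1),\ \sigma(b),\ \sigma(a),\dots,\sigma(b-1),\ \sigma(b+1),\dots,\sigma(p))$$

moves one node to an earlier position. The $p(p-1)/2$ orderings obtained in this way form $\mathcal N_{\mathrm{R2R}}(\sigma)$. Chang and Kim compare this neighborhood with adjacent transpositions (ADJ), arbitrary transpositions (RTS), and moves of one node to a later position (R2R-REV). Let $V_j=\mathrm{Var}(X_j\mid X_{[p]\setminus\{j\}})$.

**Theorem 4.** *Consider the model (1) with $t_i>0$ for all $i$. Suppose that for some causal ordering $\sigma^*$,*

$$V_j>(1-t_i^2)\,\omega_i\qquad\text{whenever $i$ precedes $j$ in $\sigma^*$.} \tag{3}$$

*Then $\mathcal N_{\mathrm{R2R}}$ has no weak local optima, so hill climbing returns $G^*$ from every initial ordering. From every ordering, some sequence of at most $p-1$ strictly improving R2R moves leads to $[\sigma^*]$.*

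*If $t_i\ge1$ for all $i$, then (3) holds for all error variances, and hill climbing makes at most $p\,\lambda_{\max}(\Sigma^*)/\lambda_{\min}(\Sigma^*)$ moves.*

*Proof.* See Section A.6. ∎

Theorem 2 of Chang and Kim (2025) assumes $V_j\ge\omega_i$ in place of (3). It permits cancelling paths, but excludes only strict local optima, so the algorithm may still stop at a tie. Our last result shows that no R2R move can be omitted, whatever other moves are allowed.

**Theorem 5.** *For any neighborhood $\mathcal N$ on $\mathbb S^p$, the following are equivalent.*

*(a) $\mathcal N$ has no strict local optima in any non-attenuating model.*

*(b) $\mathcal N$ has no weak local optima in any model with $\min_it_i\ge1$.*

*(c) $\mathcal N(\sigma)\supseteq\mathcal N_{\mathrm{R2R}}(\sigma)$ for every $\sigma\in\mathbb S^p$.*

*Proof.* See Section A.7. ∎

In particular, R2R is the only neighborhood with at most $p(p-1)/2$ neighbors per ordering that satisfies (a) or (b).

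**Remark 2** (Comparison with other neighborhoods)**.** Under the condition of Chang and Kim, ADJ already has no strict local optima. To see this, take $\sigma^*=(1,\dots,p)$ and $\sigma\ne\sigma^*$. Let $i$ be the first position with $\sigma(i)\ne i$, and let $j>i$ be the node immediately before node $i$ in $\sigma$. With $P=\mathrm{PRED}_j(\sigma)$,

$$x:=\mathrm{Var}(X_i\mid X_P)\le\omega_i\le V_j\le\mathrm{Var}(X_j\mid X_P)=:y .$$

Exchanging $i$ and $j$ lowers the trace by $\rho^2(y-x)\ge0$, where $\rho$ is their partial correlation given $X_P$. Since RTS, R2R and R2R-REV all contain ADJ, none of the four has a strict local optimum under that condition.

**Remark 3** (Scope)**.** Like any assumption that compares error variances, our conditions depend on the units of measurement. A long path with weights of magnitude below one has a small total effect, and then (2) and (3) are close to the conditions of Chang and Kim. Their simulations use such weights, so Theorem 5 does not predict the frequencies that they report.

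## 4 Worked examples

### 4.1 Comparison with source and leaf removal

Consider the model

$$X_1=\epsilon_1,\quad X_2=X_1+\epsilon_2,\quad X_3=X_2-X_1+\epsilon_3,\quad X_4=X_3+\epsilon_4,\qquad \omega=(9,4,4,1).$$

The marginal variances are $(9,13,8,9)$, and $(V_1,\dots,V_4)=(18/11,\,2,\,4/5,\,1)$. Choosing the smallest marginal variance declares node 3 a source, and choosing the largest $V_j$ declares node 2 a leaf. Both choices are wrong. The weights are integers, so the minimum-trace DAG is correct by Theorem 1.

Next consider

$$X_1=\epsilon_1,\quad X_2=\tfrac12X_1+\epsilon_2,\quad X_3=\tfrac12X_1+2X_2+\epsilon_3,\qquad \omega=(1,1,1/20).$$

Here $\omega_j>(1-A_{ij}^2)\omega_i$ for all $i<j$, and source removal succeeds. Yet the ordering $(2,3,1)$ has trace $5/4+1/4+4/25=1.66$, while the causal ordering has trace $2.05$. Hence $t_i$ cannot be replaced by $|A_{ij}|$ in (2). Ng et al. (2024) give a related example, in which the marginal variances increase along the causal ordering but least squares fails.

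### 4.2 Comparison of local neighborhoods

Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$ and $X_3=\frac12X_1+2X_2+\epsilon_3$, with $\omega=(4,4,1)$. The total effects $A_{12}$, $A_{23}$ and $A_{13}$ are $1$, $2$ and $5/2$. Table 1 shows that only $(1,2,3)$ improves on $(2,3,1)$. Among the four neighborhoods, only R2R contains that move, so $(2,3,1)$ is a strict local optimum for the other three.

| $\sigma$ | $(1,2,3)$ | $(2,3,1)$ | $(2,1,3)$ | $(1,3,2)$ | $(3,2,1)$ | $(3,1,2)$ |
|---|---|---|---|---|---|---|
| $\mathrm{tr}(\Omega_\sigma)$ | 9.00 | 10.83 | 11.00 | 21.24 | 43.62 | 43.85 |

Table 1: The traces of all six orderings, to two decimal places.

## Appendix

## A Proofs

### A.1 Auxiliary results

We begin with a lower bound on a residual variance.

**Lemma 1.** *Let $v$ be a node, and let $C\subseteq[p]$ satisfy $A_{ij}=0$ for all $i\in C$ and $j\in\mathrm{PRED}_v(\sigma)$. Then $\omega_v^\sigma\ge\sum_{i\in C}A_{iv}^2\omega_i$.*

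*Proof.* The predecessors of $v$ are functions of $(\epsilon_l)_{l\notin C}$. Hence $\omega_v^\sigma\ge\mathrm{Var}(X_v\mid(\epsilon_l)_{l\notin C})$, which is the stated sum. ∎

Given $\sigma$, let $g(i)$ be the member of $\{i\}\cup\mathrm{DES}_i$ that comes first in $\sigma$. We call the nonempty sets $C_v=\{i:g(i)=v\}$ the *blocks* of $\sigma$. They partition $[p]$.

**Lemma 2.** *Each block $C_v$ consists of $v$ and some of its ancestors, and*

$$\omega_v^\sigma\ge\omega_v+\sum_{i\in C_v\setminus\{v\}}A_{iv}^2\omega_i . \tag{4}$$

*If $|C_v|\ge2$, then $C_v$ contains a parent $i$ of $v$ with $A_{iv}=B^*_{iv}\neq0$. If $\sigma\notin[\sigma^*]$, then some block has at least two elements.*

*Proof.* Suppose that $g(i)=v$, and let $l$ be any node on a directed path from $i$ to $v$, including $v$ itself. Then

$$v\in\{l\}\cup\mathrm{DES}_l\subseteq\{i\}\cup\mathrm{DES}_i,$$

so $g(l)=v$. In particular, $v\in C_v$. For $i\in C_v$, no predecessor of $v$ lies in $\{i\}\cup\mathrm{DES}_i$, so Lemma 1 gives (4).

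Let $i$ be the last element of $C_v\setminus\{v\}$ in a causal ordering. An interior node of a path from $i$ to $v$ would be a later element of that set. Hence the only such path is the edge $i\to v$, and $A_{iv}=B^*_{iv}$.

Finally, if all blocks are singletons, then every node precedes its descendants, so $\sigma\in[\sigma^*]$. ∎

For admissible $\phi$, let $c$ be a subgradient of $u\mapsto\phi(e^u)$ at $0$, and put

$$\psi(x)=\phi(x)-\phi(1)-c\log x .$$

Then $\psi$ is continuous, $\psi(1)=0$, and $\psi$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. For $\phi(x)=x^q$ we have $\psi(x)=x^q-1-q\log x$. If $q\ge1$, this function is convex, and therefore

$$\psi\Big(1+\sum_lx_l\Big)\ge\sum_l\psi(1+x_l)\qquad\text{for all }x_l\ge0. \tag{5}$$

As in the usual argument for equal variances, the constancy of $\prod_j\omega_j^\sigma$ gives, for every admissible $\phi$,

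$$S_\phi(\sigma)-S_\phi(\sigma^*)=\sum_j\psi(\omega_j^\sigma)-\sum_j\psi(\omega_j). \tag{6}$$

**Lemma 3.** *Suppose that $\omega_j\ge1$ for all $j$. If $\psi(\omega_v^\sigma)>\sum_{i\in C_v}\psi(\omega_i)$ for every $\sigma$ and every block with $|C_v|\ge2$, then $\phi$ identifies the model.*

*Proof.* Since $\psi\ge0$, the right side of (6) is at least the sum over blocks of $\psi(\omega_v^\sigma)-\sum_{i\in C_v}\psi(\omega_i)$. Singleton blocks contribute nonnegative amounts by (4). The other blocks contribute positive amounts, and one of them exists when $\sigma\notin[\sigma^*]$. ∎

The next lemma allows us to add vectors of error variances.

**Lemma 4.** *Fix $B^*$, $\sigma$ and $q\ge1$. For $y\in[0,\infty)^p$, define*

$$F(y)=\sum_{j=1}^p\ \inf_{\alpha}\Big\{\sum_{i=1}^p\Big(A_{ij}-\sum_{k\in\mathrm{PRED}_j(\sigma)}\alpha_kA_{ik}\Big)^2y_i^{1/q}\Big\}^q .$$

*Then $F(\omega_1^q,\dots,\omega_p^q)=\sum_j(\omega_j^\sigma)^q$. Moreover, $F(\lambda y)=\lambda F(y)$ for $\lambda\ge0$, and $F(y+y')\ge F(y)+F(y')$.*

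*Proof.* At $y_i=\omega_i^q$, the expression in braces is the variance of $X_j-\sum_k\alpha_kX_k$, whose infimum is $\omega_j^\sigma$. For $c_i\ge0$, the map $y\mapsto(\sum_ic_iy_i^{1/q})^q$ is positively homogeneous. It is superadditive by Minkowski's inequality for the exponent $1/q\le1$. Infima and sums preserve both properties. ∎

Finally, we compute the effect of one R2R move. In lattice reduction this move is called deep insertion (Schnorr and Euchner, 1994), and the identities in part (a) are standard there; see Yasuda et al. (2017).

**Lemma 5.** *Let $\pi=\mathrm{R2R}(\sigma,a,b)$, and write $i=\sigma(b)$ and $(j_1,\dots,j_n)=(\sigma(a),\dots,\sigma(b-1))$. Suppose that $P=\{\sigma(1),\dots,\sigma(a-1)\}$ contains every parent of $i$ and no descendant of $i$. Put*

$$D_l=\mathrm{Var}(X_i\mid X_P,X_{j_1},\dots,X_{j_l}),\qquad \Delta=\mathrm{tr}(\Omega_\sigma)-\mathrm{tr}(\Omega_\pi).$$

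*(a) We have $D_0=\omega_i$, $D_n=\omega_i^\sigma$ and $\omega_{j_l}^\sigma D_l=\omega_{j_l}^\pi D_{l-1}$. Also*

$$\Delta=\sum_{l=1}^n(\omega_{j_l}^\sigma-\omega_{j_l}^\pi)+D_n-\omega_i, \tag{7}$$

*and each term of the sum is nonnegative.*

*(b) If $A_{ij_l}=0$ for all $l$, then $\Delta=0$. Otherwise, let $v$ be the first of $j_1,\dots,j_n$ with $A_{iv}\ne0$. Then $\omega_v^\sigma=\omega_v^\pi+A_{iv}^2\omega_i$, and*

$$\Delta\ge(A_{iv}^2-1)\,\omega_i+\omega_i^\sigma . \tag{8}$$

*Proof.* (a) The assumption on $P$ gives $\omega_i^\pi=D_0=\omega_i$. Both sides of the product identity equal the determinant of the conditional covariance matrix of $(X_i,X_{j_l})$ given $X_P,X_{j_1},\dots,X_{j_{l-1}}$. Only $i,j_1,\dots,j_n$ change predecessors, which gives (7). Each $j_l$ gains a predecessor, so its residual variance cannot increase.

(b) Let $j$ be one of $j_1,\dots,j_n$ such that $A_{ik}=0$ for all $k\in Q:=\mathrm{PRED}_j(\sigma)$. Write $X_j=A_{ij}\epsilon_i+W$, so that $(W,X_Q)$ is independent of $\epsilon_i$. Since $Q$ contains the parents of $i$, conditioning on $(X_Q,X_i)$ is the same as conditioning on $(X_Q,\epsilon_i)$. Hence

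$$\omega_j^\pi=\mathrm{Var}(W\mid X_Q),\qquad \omega_j^\sigma=\omega_j^\pi+A_{ij}^2\omega_i .$$

If all $A_{ij_l}$ vanish, then the sum in (7) vanishes, and $D_n=D_0$ by the product identity. Otherwise, keeping only the term of $v$ in that sum gives (8). ∎

### A.2 Proof of Theorem 1

Suppose that $B^*$ is non-attenuating, and let $\sigma\notin[\sigma^*]$. Let $h(i)$ be the first node $v$ in $\sigma$ with $A_{iv}\ne0$. It exists because $A_{ii}=1$. By Lemma 1,

$$\sum_{v\in h([p])}\omega_v^\sigma\ \ge\ \sum_{i=1}^pA_{i,h(i)}^2\,\omega_i\ \ge\ \sum_{i=1}^p\omega_i .$$

Lemma 2 provides a block $C_v$ and a node $i\in C_v\setminus\{v\}$ with $A_{iv}\ne0$. Then $h(i)=h(v)=v$. Thus $h$ is not injective, and some node lies outside $h([p])$. Its residual variance is positive, so $\mathrm{tr}(\Omega_\sigma)>\sum_i\omega_i$.

Conversely, suppose that $0<|A_{ij}|<1$. Take $\omega_i=1$, let all other error variances equal $\eta$, and let $\sigma$ begin with $j$. As $\eta\to0$, we have $\omega_j^\sigma=A_{ij}^2+O(\eta)$. For $l\ne j$, the variable $X_l-(A_{il}/A_{ij})X_j$ does not involve $\epsilon_i$, so $\omega_l^\sigma=O(\eta)$. For small $\eta$, it follows that $\mathrm{tr}(\Omega_\sigma)<1<\sum_l\omega_l$. Hence $G^*$ is not a minimum-trace DAG. ∎

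### A.3 Proof of Theorem 2

Define

$$\mu_i=\min\{\omega_j:j\in\{i\}\cup\mathrm{DES}_i\},\qquad r_i=\omega_i/\mu_i\ge1 .$$

If $r_i>1$, the minimum is attained at a descendant with a smaller error variance, and (2) gives $\mu_i>(1-t_i^2)\omega_i$. Thus, for every $i$,

$$r_i=1\qquad\text{or}\qquad r_i-1<t_i^2r_i . \tag{9}$$

We first show that $x^q$ identifies any model whose error variances are numbers $r_i\ge1$ satisfying (9). In such a model, let $C_v$ be a block with at least two elements. For each $i\in C_v\setminus\{v\}$, (9) gives $A_{iv}^2r_i\ge r_i-1$. This inequality is strict when $A_{iv}\ne0$, which holds for at least one such $i$ by Lemma 2. Hence (4) gives

$$\omega_v^\sigma>1+\sum_{i\in C_v}(r_i-1).$$

By (5), $\psi(\omega_v^\sigma)>\sum_{i\in C_v}\psi(r_i)$, so Lemma 3 applies.

We now return to the variances $\omega_i$ and fix $\sigma\notin[\sigma^*]$. Let $m_1<\dots<m_K$ be the distinct values of $\mu_i^q$, let $m_0=0$, and put $U_k=\{i:\mu_i^q\ge m_k\}$. Since $\mu_j\ge\mu_i$ for $j\in\mathrm{DES}_i$, each $U_k$ contains all descendants of its members. Define $y^{(k)}_i=r_i^q$ for $i\in U_k$, and $y_i^{(k)}=0$ otherwise. Then

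$$\omega_i^q=\sum_{k=1}^K(m_k-m_{k-1})\,y_i^{(k)} .$$

We have $A_{ij}=0$ whenever $i\in U_k$ and $j\notin U_k$. Therefore, nodes outside $U_k$ contribute nothing to $F(y^{(k)})$, either as responses or as regressors. The submodel induced on $U_k$ has the same total effects, descendants and values $t_i$ as these nodes have in the full model. Thus $F(y^{(k)})$ is the score of the restriction of $\sigma$ in that submodel, with error variances $r_i$.

By the first part of the proof, $F(y^{(k)})\ge\sum_iy_i^{(k)}$. The inequality is strict for $k=1$, because $U_1=[p]$. Lemma 4 now gives

$$\sum_j(\omega_j^\sigma)^q\ \ge\ \sum_{k=1}^K(m_k-m_{k-1})F(y^{(k)})\ >\ \sum_j\omega_j^q . \qquad ∎$$

### A.4 Proof of Theorem 3

*Part (a).* If $\theta<\bar\theta(t)$, then $(1-t^2)(1+\theta)<1$, so (2) holds for all variances in $[1,1+\theta]$. Theorem 2 gives the lower bound for $q\ge1$.

The upper bound needs proof only for $t<1$. Take a single edge $1\to2$ of weight $t$, let $\omega_1=1/(1-t^2)=1+\bar\theta(t)$, and let all other error variances equal one. Then $X_1$ and $X_2$ have equal variances. Exchanging them only permutes the residual variances, so no $\phi$ identifies this model.

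Parts (b) and (c) follow from the next two bounds.

*A lower bound on the tolerance.* Suppose that $\min_it_i\ge t$ and that all error variances lie in $[1,1+\theta]$. By (4), a block $C_v$ of size $n$ has $\omega_v^\sigma\ge1+(n-1)t^2$. By Lemma 3, $\phi$ identifies the model if

$$\psi(1+\theta)<\eta_p:=\min_{2\le n\le p}\frac{\psi\{1+(n-1)t^2\}}{n}. \tag{10}$$

*An upper bound on the tolerance.* Put $w_0=\max(t,1)$. Let $w_0\le w\le\sqrt2\,w_0$, $1<s\le2$ and $\delta=(s-1)^{1/2}/s$. Consider the model on $2k+1$ nodes with independent sources $Z_1,\dots,Z_k\sim\mathrm N(0,s^2)$ and

$$H=w\sum_{l=1}^kZ_l+e_0,\qquad Y_l=wH+\delta Z_l+e_l\quad(l=1,\dots,k),$$

where the errors $e_0,\dots,e_k$ have variance one. Every total effect of an ancestor on a descendant is $w$, $w^2$ or $w^2+\delta$, and so is at least $t$. All error variances lie in $[1,s^2]$.

Take $\sigma=(H,Y_1,\dots,Y_k,Z_k,\dots,Z_1)$. The residual variance of $H$ is $1+kw^2s^2$. The residual variance of $Y_l$ is at least one by Lemma 1, and at most $\mathrm{Var}(Y_l-wH)=s$.

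Given $H$ and all the $Y_l$, the vector $(Z_1,\dots,Z_k)$ has precision matrix

$$(s^{-2}+\delta^2)I+w^2J=s^{-1}I+w^2J,$$

where $J$ is the matrix of ones. Conditioning further on $Z_{n+1},\dots,Z_k$ leaves the leading $n\times n$ block of this matrix. Inverting that block shows that $Z_n$ has residual variance

$$z_n=s\Big(1-\frac{sw^2}{1+nsw^2}\Big).$$

With $\gamma=1/(4w_0^2)$, we have $1-(n+\gamma)^{-1}\le z_n\le s$. Since $\psi$ is nonnegative and monotone on each side of $1$,

$$\psi(z_n)\le\psi(s)+\psi\{1-(n+\gamma)^{-1}\}.$$

Substituting these bounds into (6) gives

$$S_\phi(\sigma)-S_\phi(\sigma^*)\le\psi(1+kw^2s^2)+R_k-k\{\psi(s^2)-2\psi(s)\}, \tag{11}$$

where $R_k=\sum_{n=1}^k\psi\{1-(n+\gamma)^{-1}\}$. By continuity, $R_k=o(k)$. Strict convexity of $u\mapsto\psi(e^u)$, applied at $0$, $\log s$ and $2\log s$, gives $\psi(s^2)-2\psi(s)>0$.

*Part (b).* The ratios $\phi(x)/x$ and $\psi(x)/x$ have the same lower limit at infinity. If it is positive, then $\inf_p\eta_p>0$, and a single $\theta>0$ satisfies (10) for all $p$.

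Otherwise, since $\psi\geq0$, there are $x_m\to\infty$ with $\psi(x_m)=o(x_m)$. Fix $s\in(1,2]$. For large $m$, take $k=\lfloor(x_m-1)/(w_0^2s^2)\rfloor$, and choose $w\in[w_0,\sqrt2\,w_0]$ with $1+kw^2s^2=x_m$. The first two terms on the right of (11) are then $o(k)$, so the right side is eventually negative. Hence $\inf_p\theta_p(\phi,t)\le s^2-1$, and we let $s$ decrease to $1$.

*Part (c).* Put $L(x)=x^q$ if $0<q<1$, and $L(x)=\log x$ if $q<0$. Then $\psi(x)\asymp L(x)$ on $[1+t^2,\infty)$, and $\psi(x)\asymp(x-1)^2$ on compact subsets of $(0,\infty)$. It follows that $\eta_p\asymp L(p)/p$. Thus (10) holds when $\theta$ is a small constant multiple of $\{L(p)/p\}^{1/2}$.

For the other direction, use (11) with $w=w_0$ and $k=\lfloor(p-1)/2\rfloor$, adding an isolated node of variance one if $p$ is even. Uniformly in $s\in(1,2]$, the first term is $O\{L(p)\}$, the second is $O(1)$, and

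$$\psi(s^2)-2\psi(s)=(s^q-1)^2\asymp(s-1)^2 .$$

For a large constant $C$ and all large $p$, the right side of (11) is therefore negative at $s=1+C\{L(p)/p\}^{1/2}$. Hence $\theta_p(\phi,t)\le s^2-1\le3(s-1)$. ∎

### A.5 Proof of Proposition 1

Here $\psi(x)=x-1-\log x$, so $\psi(\omega_i)\le\theta^2/2$ for all $i$. For a block with $|C_v|\ge2$, Lemma 2 gives $\omega_v^\sigma\ge\omega_v+\beta^2$ and $|C_v|\le d+1$. By (5),

$$\psi(\omega_v^\sigma)\ge\psi(\omega_v)+\psi(1+\beta^2)>\psi(\omega_v)+d\theta^2/2\ge\sum_{i\in C_v}\psi(\omega_i).$$

Lemma 3 proves the first claim.

For the converse, we may add an isolated node, so it suffices to treat $p=2k+2$. Put $\delta=2\beta^2/\sqrt k$, with $k$ large enough that $\beta^2+\delta<1$. Define a Gaussian Markov chain $1\to2\to\dots\to p$ through its marginal variances $v_j$ and the squared correlations $c_j$ between $X_j$ and $X_{j+1}$:

$$(v_j,c_j)=\begin{cases}(1-\beta^2,\ \beta^2),& j=1,\\ (1,\ \beta^2),& j\text{ even},\\ (1+\delta,\ \beta^2+\delta),& j\ge3\text{ odd}.\end{cases}$$

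The squared edge weights $c_jv_{j+1}/v_j$ are at least $\beta^2$. The error variances are $v_1$ and $v_{j+1}(1-c_j)$, which take the values $1-\beta^2$, $(1+\delta)(1-\beta^2)$ and $1-\beta^2-\delta$. After a common rescaling of the variables, they lie in $[1,1+O(p^{-1/2})]$.

A reversed Markov chain is Markov, so the reversed ordering has residual variances $v_p$ and $v_j(1-c_j)$ for $j<p$. Before rescaling, its trace minus the trace of the causal ordering is

$$\sum_{j=1}^{p-1}c_j(v_{j+1}-v_j)=\beta^4+k\{\beta^2\delta-(\beta^2+\delta)\delta\}=-3\beta^4<0 . \qquad ∎$$

### A.6 Proof of Theorem 4

Label the nodes so that $\sigma^*=(1,\dots,p)$. Say that a node *leads* in an ordering if it precedes all its descendants. Let $\sigma\notin[\sigma^*]$, let $i$ be the smallest node that does not lead, and let $v$ be its first descendant in $\sigma$. Let $\pi$ be obtained by moving $i$ to the position immediately before $v$.

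Every ancestor of $i$ is smaller than $i$ and has $v$ as a descendant, so it precedes $v$ in $\sigma$. Hence Lemma 5 applies with $j_1=v$, and $|A_{iv}|\ge t_i>0$. The move passes no ancestor of $i$, so all of $1,\dots,i$ lead in $\pi$. We show that $\Delta>0$.

If $A_{iv}^2\ge1$, then (8) gives $\Delta\ge\omega_i^\sigma>0$. Otherwise, put $m=(1-A_{iv}^2)\omega_i>0$. We claim that for every $l$,

$$\omega_{j_l}^\sigma-\omega_{j_l}^\pi=\omega_{j_l}^\pi\Big(\frac{D_{l-1}}{D_l}-1\Big)\ge m\log\frac{D_{l-1}}{D_l}. \tag{12}$$

If $j_l>i$, then $\omega_{j_l}^\pi\ge V_{j_l}>m$ by (3), and (12) follows from $x-1\ge\log x\ge0$ for $x\ge1$. If $j_l<i$, then $j_l$ and its ancestors lead in both $\sigma$ and $\pi$. Its residual variance is then $\omega_{j_l}$ in both orderings, so $D_{l-1}=D_l$ and both sides of (12) vanish.

Since $v>i$, we have $\omega_v^\pi>m$, and Lemma 5 gives

$$D_1=\frac{\omega_i\,\omega_v^\pi}{\omega_v^\pi+A_{iv}^2\omega_i}>\frac{\omega_i\,m}{m+A_{iv}^2\omega_i}=m .$$

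The first term of the sum in (7) equals $A_{iv}^2\omega_i$. Applying (12) to the remaining terms, we obtain

$$\Delta\ \ge\ -m+m\log\frac{D_1}{D_n}+D_n\ >\ D_n-m-m\log\frac{D_n}{m}\ \ge\ 0 .$$

Thus there are no weak local optima, and hill climbing can stop only in $[\sigma^*]$. Each move of the above kind increases the smallest node that does not lead, and node $p$ always leads. Hence at most $p-1$ such moves reach $[\sigma^*]$.

Finally, suppose that $t_i\ge1$ for all $i$. Then (3) holds because $V_j>0$, and the move above gains $\Delta\ge\omega_i^\sigma\ge\lambda_{\min}(\Sigma^*)$. The move chosen by hill climbing gains at least as much. The initial trace is at most $\mathrm{tr}(\Sigma^*)\le p\,\lambda_{\max}(\Sigma^*)$, which gives the stated bound. ∎

### A.7 Proof of Theorem 5

Theorem 4 shows that (c) implies (b). To show that (c) implies (a), take a non-attenuating model with $\sigma^*=(1,\dots,p)$, and let $\sigma\notin[\sigma^*]$. Let $i$ be the first position with $\sigma(i)\ne i$, and move node $i$ to position $i$, as in Chang and Kim (2025). Lemma 5(b), with $P=\{1,\dots,i-1\}$, gives $\Delta\ge0$. Hence $\sigma$ is not a strict local optimum.

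For the converse implications, we follow a classical approach to minimal neighborhoods (Savage, 1976) and make a prescribed pair of orderings the best and the second best. Fix $a<b$. Define a model with causal ordering $(1,\dots,p)$ and the following edges:

- $a\to a+1$, with weight $1$;
- $j\to j+1$, with weight $M=p+9$, for every $j<p$ other than $a$;
- $a\to b$, with weight $1/2$, if $b>a+1$;
- $a\to b+1$, with weight $1$, if $b<p$.

Let $\omega_a=\omega_{a+1}=4$, and let all other error variances equal one. The causal ordering has trace $p+6$. All weights are positive, so for $i<j$ the path $i\to i+1\to\dots\to j$ shows that $A_{ij}\ge1$, and that $A_{ij}\ge M$ if $i\ne a$. The model therefore belongs to the classes in both (a) and (b).

If some node $i\ne a$ does not lead in an ordering, then (4) shows that the trace is at least $M^2>p+8$. The remaining orderings are

$$\sigma_l=(1,\dots,a-1,\ a+1,\dots,l,\ a,\ l+1,\dots,p),\qquad a\le l\le p,$$

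where $\sigma_a$ is the causal ordering.

In $\sigma_l$, each node $j<a$ or $j>l$ has residual variance $\omega_j$. For $a<j\le l$, the predecessors of $j$ include the parents of $a$ and all parents of $j$ other than $a$. Given these predecessors, observing $X_j$ is equivalent to observing $B^*_{aj}\epsilon_a+\epsilon_j$. The successive conditional variances of $\epsilon_a$ therefore satisfy

$$D_a=4,\qquad D_j^{-1}=D_{j-1}^{-1}+(B^*_{aj})^2/\omega_j .$$

Node $j$ has residual variance $\omega_j+(B^*_{aj})^2D_{j-1}$, and node $a$ has residual variance $D_l$. Hence

$$E_l:=\mathrm{tr}(\Omega_{\sigma_l})-(p+6)=\sum_{j=a+1}^l(B^*_{aj})^2D_{j-1}+D_l-4 .$$

If $b=a+1$, then $D_b=2$, and $D_l=2/3$ for $l>b$. This gives $E_b=2$, and $E_l=8/3$ for $l>b$.

If $b>a+1$, then $D_l$ equals $2$, $4/3$ and $4/7$ for $a<l<b$, $l=b$ and $l>b$, respectively. This gives

$$E_l=2\quad(a<l<b),\qquad E_b=\frac{11}{6},\qquad E_l=\frac{101}{42}\quad(l>b).$$

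In both cases, $\sigma_b$ is not causal and has a strictly smaller trace than every other ordering except $\sigma_a=\mathrm{R2R}(\sigma_b,a,b)$.

Now suppose that (c) fails, so that $\mathrm{R2R}(\sigma,a,b)\notin\mathcal N(\sigma)$ for some $\sigma$ and some $a<b$. In the model above, rename node $\sigma_b(k)$ as $\sigma(k)$ for each $k$. Since R2R acts on positions, $\sigma$ is then a strict local optimum of $\mathcal N$. Hence both (a) and (b) fail. ∎
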